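# Directional p-Median with One Directional Coordinate Has an Approximation Scheme in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the directional p-median problem, a supply point may serve a demand point only if it is at least as large in $c$ designated coordinates out of $d$. The objective is the total rectilinear distance. Jackson and Stallmann [7] proved NP-hardness for $c\ge2$. We ask whether one directional coordinate is as harmful as two. For $c=1$ and every fixed $d$, we give a deterministic polynomial-time approximation scheme that uses no extra supply points. It applies more generally to p-median in metrics of bounded doubling dimension in which every point has a rank and must be served from a site of at least that rank. For $c\ge2$ and $d\ge3$, no polynomial-time scheme exists unless P = NP. The remaining case, $c=d=2$, has a quasi-polynomial scheme.

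## 1 Introduction

Let $0\le c\le d$. The *$c$-directional rectilinear distance* from $x$ to $s$ in $\mathbb R^d$ is $\|s-x\|_1$ if $s_i\ge x_i$ for all $i\le c$, and is infinite otherwise. Given $n$ demand points, the directional p-median problem asks for $p$ supply points minimizing the sum of the distances from demand to nearest supply.

Jackson and Stallmann [7] introduced this family to model a provider that offers $p$ levels of service and may never give a customer less than was requested. They showed NP-hardness for $2\le c\le d$ and noted that $c=d=1$ is polynomial. The symmetric case $c=0$ is NP-hard in the plane [10].

These results pass over $c=1<d$, where one parameter, such as bandwidth, is a guarantee and the others are preferences. Even one guarantee makes the distance discontinuous, since lowering a supply point slightly can send its customers arbitrarily far away. Does this case behave like the symmetric problem or like the fully directional one?

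NP-hardness cannot tell them apart when $d\ge3$, because a symmetric planar instance can be placed in the hyperplane $x_1=0$. Approximability can. We show that, unless P = NP, **the problem in a fixed dimension $d\ge3$ has a polynomial-time approximation scheme (PTAS) exactly when $c\le1$.** Most of the work goes into the scheme for $c=1$.

Symmetric p-median has a PTAS in the Euclidean plane [2], in every fixed dimension [8], and in doubling metrics [6]. Cohen-Addad, Feldmann and Saulpic [4] gave a randomized near-linear scheme for doubling metrics. These results assume that any supply point can serve any demand point. Our rule for ranks is that of Kumar and Sabharwal [9], who obtain a constant factor in general metrics when there are two priorities. We allow any number of ranks, all sharing one budget $p$.

For $c=d$, Nagarajan et al. [11] give a PTAS in fixed dimension for *container selection*, where a customer pays $\|s\|_1$ rather than $\|s-x\|_1$. That objective includes the total demand as an additive constant, so their guarantee does not carry over to ours. We know of no earlier approximation scheme for the directional objective with $c\ge1$ and $d\ge2$.

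Our method builds on several of these papers. The dynamic program over a hierarchical partition descends from [2] and Talwar [12]. From [4] we take the use of a known solution to protect points that the partition cuts badly. The idea of paying for additional sites by deleting others comes from Cohen-Addad, Klein and Mathieu [5]. The new difficulty is that replacing an optimal site by a nearby known one may lower its rank and strand distant demand.

Section 2 states the results. Sections 3 and 4 build the two components of the scheme, an exchange forest and a hierarchy of cells. Section 5 outlines how they fit together, and Section 6 completes the proof. Section 7 treats $c\ge2$.

## 2 Directional and ranked p-median

Write DPM$(c,d)$ for the optimization problem above, with rational coordinates and with $p$ part of the input. We solve the case $c=1$ through a more general problem.

**Problem** (ranked p-median). *We are given a set $X$ of $n$ demand points, a set $F$ of sites, an integer $p\ge1$, a metric $|uv|$ on the disjoint union $V=X\cup F$, and a rank $\theta(v)$ for each $v\in V$. A site $s$ is eligible for $x$ if $\theta(s)\ge\theta(x)$. For $S\subseteq F$, let $w_S(x)$ be the distance from $x$ to the nearest eligible site of $S$. Minimize*
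$$\operatorname{cost}(S)=\sum_{x\in X}w_S(x)\qquad\text{subject to }|S|\le p .$$

Distinct points may be at distance zero. A *solution* is a set of at most $p$ sites with finite cost. We assume that one exists and that $p\le n$, and we write OPT for the least cost.

The metric has *dimension at most $D$* if, for all $R\ge r>0$, a ball of radius $R$ contains at most $(4R/r)^D$ points at pairwise distance greater than $r$. This holds for every norm on $\mathbb R^D$ and every metric of doubling dimension $D$. Hidden constants may depend on the positive integer $D$.

**Theorem 1** *For fixed $D$ and any $0<\varepsilon<1$, ranked p-median in dimension at most $D$ can be approximated within $1+\varepsilon$ deterministically, in time $2^{O(\varepsilon^{-15D})}$ times a polynomial in the input length. The same holds for DPM$(0,D)$ and DPM$(1,D)$.*

**Theorem 2** *There is an $\varepsilon_0>0$ such that, whenever $2\le c\le d$ and $d\ge3$, approximating DPM$(c,d)$ within $1+\varepsilon_0$ is NP-hard.*

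**Theorem 3** *DPM$(2,2)$ can be approximated within $1+\varepsilon$ deterministically, in time $2^{O(\varepsilon^{-2}\log^4(n/\varepsilon))}$ times a polynomial in the input length.*

Table 1: Approximability of DPM$(c,d)$.

| | $d=2$ | fixed $d\ge3$ |
|---|---|---|
| $c=0$ | PTAS (known) | PTAS (known) |
| $c=1$ | PTAS (Theorem 1) | PTAS (Theorem 1) |
| $c\ge2$ | quasi-polynomial scheme (Theorem 3) | no PTAS unless P = NP (Theorem 2) |

The second sentence of Theorem 1 follows from the first. An optimal supply point for a cluster takes the maximum in a directional coordinate and a median in every other coordinate. So we may let $F$ consist of the at most $n^D$ points formed from input coordinates. The rank is the first coordinate when $c=1$ and is constant when $c=0$.

The first sentence follows from an improvement step.

**Proposition 4** *Let $1/\varepsilon\ge200$ be an integer. Given a solution $L$ of cost $B>0$ in dimension at most $D$, we can find a solution of cost at most $\mathrm{OPT}+70\varepsilon B$ within the time bound of Theorem 1.*

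To deduce the theorem, start with one site of maximum rank, and repeat the step until the cost is zero or fails to halve. The number of rounds is polynomial in the input length. The final cost $B'$ satisfies $B'\le\mathrm{OPT}+140\varepsilon B'$, and it remains to rescale $\varepsilon$.

Through Section 6, fix $L$ and list its sites by nonincreasing rank. Scale the distances so that $B=n/\varepsilon$. We use the constants
$$A=42\cdot12^D,\qquad \Lambda=A^{32D},\qquad q=A/\Lambda,\qquad K=8\Lambda,$$
and the parameters
$$h=\lceil\log_2 3B\rceil+2,\qquad M=1100Kh^2/\varepsilon,\qquad \eta=1/(4M).$$
Let $g$ and $k$ be the least positive integers with
$$q^{g-1}\le\eta,\qquad 2\Lambda^2A^gq^k\le\varepsilon. \tag{1}$$
Since $q\le\Lambda^{-1/2}$, we have $\Lambda^g=O(\eta^{-2})$. Hence $A^g=O(\eta^{-1/(16D)})$ and $\Lambda^k=O(\eta^{-1/(8D)}\varepsilon^{-2})$. In particular,
$$m:=(12\Lambda^{2k})^D=O\big(h^{1/2}\varepsilon^{-4D-1/4}\big). \tag{2}$$

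## 3 Construction of the exchange forest

Nothing in this section uses the dimension of the metric.

Take two solutions and regard them as disjoint, duplicating any common site. List their union by nonincreasing rank. If one of them is $L$, use a list that extends the fixed order of $L$. The *parent* of a site is a nearest site of the other solution that precedes it, if there is one. The parent edges form a bipartite forest, which we call the *exchange forest*.

Suppose that a demand point $x$ pays a total of $r$ in the two solutions. The later of its two serving sites is within $r$ of $x$ and within $r$ of its own parent. Both that site and its parent are eligible for $x$. Thus every vertex cover of the forest serves $x$ within distance $2r$.

**Lemma 1** *Let $O$ and $L'$ be solutions with $|O|-|L'|\ge\Delta$, and let $s$ be an integer with $1\le s\le\Delta/2$. Some solution $O'$ has $|O'|\le|O|-s$ and*
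$$\operatorname{cost}(O')\le\operatorname{cost}(O)+\frac{4s}{\Delta}\big(\operatorname{cost}(O)+\operatorname{cost}(L')\big).$$

**Proof.** Call a subset of $O$ a *batch* if it has fewer neighbors in the exchange forest than elements. We first find at least $\Delta/2$ disjoint batches.

Give weight $+1$ to sites of $O$ and $-1$ to sites of $L'$. Process the sites of $L'$ from last to first, maintaining that the remaining subtree below each processed site, including that site, has weight at most $0$.

When we reach $v\in L'$, the subtree of each child of $v$ has weight at most $1$. As long as two of these subtrees have weight $1$, detach both. Their $O$-sites form a batch, since their only neighbor outside the two subtrees is $v$. Afterwards the subtree of $v$ has weight at most $0$, as required.

At the end, every remaining tree has weight at most $1$, and each tree of weight $1$ supplies another batch. Each batch accounts for at most two units of the total weight, which is at least $\Delta$. This gives the claimed number of batches.

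Choose $s$ batches uniformly at random and replace them by their neighbors. The result is a vertex cover of size at most $|O|-s$. Each site of $O$ is removed with probability at most $2s/\Delta$. By the observation preceding the lemma, the expected cost satisfies the stated bound. □

For $l\in L$, let $e(l)$ be the distance to the nearest site of $L$ that precedes $l$. It is infinite for the first site. A set $S$ *backs* $l$ if it contains a site of rank at least $\theta(l)$ within distance $e(l)/K$ of $l$.

The next lemma says that a sparse random subset of $L$ can be backed at little cost and within the budget. It assumes no independence.

**Lemma 2** *There are numbers $R_x\ge\max\{1,w_L(x)\}$, with $\sum_{x\in X}R_x\le15B$, that have the following property. Let $L^*$ be a random subset of $L$ containing each site with probability at most $\eta$. With probability at least $1/2$, some solution $S$ backs every site of $L^*$ and satisfies*
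$$\operatorname{cost}(S)\le\mathrm{OPT}+2\varepsilon B,\qquad w_S(x)\le R_x\quad\text{for all }x\in X.$$

**Proof.** *Step 1: pruning the forest.* Let $O$ be any solution of cost at most $2B$, and form its exchange forest with $L$. If $v$ has a parent $v'$ with $|vv'|\le3B$, put $\rho(v)=\max\{1,|vv'|\}$. Otherwise put $\rho(v)=\infty$.

Say that $S$ is *$\alpha$-close to $v$* if it contains a site of rank at least $\theta(v)$ within $\alpha\rho(v)$ of $v$. If this holds for all $v$ with finite $\rho(v)$, then
$$w_S(x)\le(\alpha+1)\big(w_L(x)+w_O(x)\big)+\alpha. \tag{3}$$
To see this, take $v$ to be the later of the two sites serving $x$, and note that $w_L(x)+w_O(x)\le3B$.

Go through the list from first to last. Declare a site $v$ with finite $\rho(v)$ *active*, unless its parent $v'$ is active and $\rho(v')\le2\rho(v)$. A set that is $\beta$-close to all active sites is $(2\beta+1)$-close to all sites with finite $\rho$.

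Let $\Gamma$ be the forest that keeps only the edges from active sites to their parents. Along a path toward a root of $\Gamma$, all vertices but the last are active. Their values of $\rho$ lie in $[1,3B]$ and more than double at each step. Such a path therefore has at most $h$ vertices.

For $l\in L$, let $T_l$ consist of $l$ and its descendants in $\Gamma$, and put
$$b(l)=\max\{0,\ |L\cap T_l|-|O\cap T_l|\}.$$
Call $l$ *loose* if $e(l)\le3K\rho(l)$. This includes every $l$ with $\rho(l)=\infty$. Let $U(O)$ be the sum of $b(l)$ over the loose sites.

*Step 2: a large $U(O)$ gives a small solution.* We claim that some solution $L'$ has
$$|L'|\le p-\frac{U(O)}{4h},\qquad\operatorname{cost}(L')\le31KB. \tag{4}$$

At some depth of $\Gamma$, the loose sites with $b(l)>0$ have total $b$-value at least $U(O)/h$. Their subtrees are disjoint. Toss a fair coin for each of these subtrees.

If such an $l$ has finite $\rho(l)$, let $l^+$ be a nearest preceding site of $L$. It lies outside $T_l$, because $l$ precedes its descendants. *Select* $T_l$ if its coin shows heads, unless $l^+$ is defined and lies in another subtree showing heads. Each subtree is selected with probability at least $1/4$. Fix an outcome in which the selected subtrees have total $b$-value at least $U(O)/(4h)$.

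Let $L'$ use the $O$-sites inside the selected subtrees and the $L$-sites outside. This gives the size bound in (4). The set $L'$ covers every edge of $\Gamma$ except possibly an edge from a selected root $l$ to its parent. In that case $L'$ contains $l^+$, which is within $3K\rho(l)$ of $l$. So $L'$ is $3K$-close to all active sites. Summing (3) with $\alpha=7K$, and using $n\le B$, gives the cost bound.

*Step 3: making room.* Let $s=p-|O|+1$, and suppose that $U(O)\ge Ms$. By (4),
$$|O|-|L'|\ge\frac{Ms}{4h}-(s-1)\ge\Delta:=\frac{Ms}{8h}\ge2s.$$
Lemma 1 reduces $|O|$ by at least $s$, so it at least doubles $p-|O|+1$. The cost rises by at most
$$\frac{32h}{M}\cdot33KB\le\frac{\varepsilon B}{h}.$$

Start with an optimal solution and repeat this operation while it applies, rebuilding the forest each time. Since $1\le s\le n$, there are fewer than $h$ repetitions, and the cost stays below $2B$. We end with a solution $O$ satisfying
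$$\operatorname{cost}(O)\le\mathrm{OPT}+\varepsilon B,\qquad U(O)<M(p-|O|+1). \tag{5}$$
Set $R_x=4(w_L(x)+w_O(x))+3$. These numbers do not depend on $L^*$, and their sum is at most $15B$.

*Step 4: the exchange.* Let $Y$ be the union of the $T_l$ over the loose sites $l\in L^*$, and put
$$S=(O\setminus Y)\cup(L\cap Y).$$
This is a vertex cover of $\Gamma$, because any edge leaving $Y$ leaves it at a site of $L$. Hence $S$ is $3$-close to all sites with finite $\rho$, and (3) gives $w_S(x)\le R_x$. A loose site of $L^*$ belongs to $S$. Any other site $l\in L^*$ has $3\rho(l)<e(l)/K$. Thus $S$ backs all of $L^*$.

The difference $|S|-|O|$ is at most the sum of $b(l)$ over the loose sites of $L^*$. This sum has expectation at most $\eta U(O)$. By (5) and Markov's inequality, $|S|>p$ with probability at most $\eta M=1/4$.

A site of $O$ lies in at most $h$ subtrees, so it lies in $Y$ with probability at most $h\eta$. The sum of $R_x$ over the demand points that lose their $O$-site therefore has expectation at most $15h\eta B\le\varepsilon B/4$. It exceeds $\varepsilon B$ with probability at most $1/4$. When neither bad event occurs, $S$ is the required solution. □

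## 4 Alignment of cells with the known solution

Order $V$ with the sites of $L$ first, in their fixed order. Let $J$ be the least integer with $\Lambda^J\ge15B$, and let $H=J+g+k$.

Put $N_{-k-1}=V$. For $i=-k,\dots,H$, obtain $N_i$ by scanning $N_{i-1}$ in order and keeping each point that is farther than $\Lambda^i$ from all points already kept. A point dropped at this stage has an earlier point of $N_i$ within $\Lambda^i$. If the dropped point is in $L$, then the earlier point is also in $L$ and has at least the same rank.

Choose $a_0,\dots,a_{g+k-1}$ independently and uniformly from $\{0,\dots,\Lambda-1\}$. Extend the sequence periodically in both directions, and put
$$r_i=(\Lambda+a_i)\Lambda^{i-1}\in[\Lambda^i,2\Lambda^i).$$
Map each point of $N_{i-1}$ to the point of $N_i$ within distance $r_i/4$ of it, if there is one. There cannot be two. Otherwise map it to the first point of $N_i$ within distance $r_i$.

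Let $\pi_i:V\to N_i$ be the composition of these maps, with $\pi_{-k-1}$ the identity. The set $\pi_i^{-1}(v)$ is the *cell* of level $i$ with *center* $v$. Each level refines the next, so the cells form a forest. A set is *split* at level $i$ if it meets two cells of that level. As with Christ's dyadic cubes [3], every cell contains a substantial ball about its center.

**Lemma 3**

(a) *Every point of a level-$i$ cell is within $3\Lambda^i$ of its center.*

(b) *A level-$i$ cell contains the ball of radius $\Lambda^i/8$ about its center.*

(c) *Let $i\ge0$, $0\le a\le g+k$ and $i+a\le H$. A fixed ball of radius at most $\Lambda^i$ is split at level $i+a$ with probability at most $q^a$.*

**Proof.** Part (a) follows by summing the radii $r_j$ for $j\le i$. For (b), let $v\in N_i$ and $|yv|\le\Lambda^i/8$. Then $\pi_{i-1}(y)$ is within $\Lambda^i/8+3\Lambda^{i-1}\le r_i/4$ of $v$, so it is mapped to $v$.

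For (c), let $y$ be the center of the ball. Call level $j$ *unsafe* if, for some $v\in N_j$, the distance $|yv|$ is within $4\Lambda^{j-1}$ of $r_j$ or of $r_j/4$. Such a $v$ is within $3\Lambda^j$ of $y$, so there are at most $12^D$ candidates. Each makes the level unsafe for at most $9+33$ values of $a_j$. Thus level $j$ is unsafe with probability at most $q$, and this event depends only on $a_j$.

Suppose that a level $j>i$ is safe. The image of the ball under $\pi_{j-1}$ lies within $4\Lambda^{j-1}$ of $y$. All its points therefore pass the same distance tests at level $j$ and are mapped to the same center. A split at level $i+a$ consequently requires all the levels $i+1,\dots,i+a$ to be unsafe. These events are independent because $a\le g+k$. □

For $l\in L$, let $\lambda(l)$ be the largest $i$ with $l\in N_i$. *Mark* $l$ if $0\le\lambda(l)\le J$ and the ball of radius $4\Lambda^{\lambda(l)}$ about $l$ is split at level $\lambda(l)+g$. By Lemma 3(c) and (1), each site is marked with probability at most $q^{g-1}\le\eta$.

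A set $S\subseteq F$ is *admissible* if, for every marked $l$, it has a site of rank at least $\theta(l)$ in the level-$\lambda(l)$ cell centered at $l$.

A marked site $l$ was dropped from $N_{\lambda(l)+1}$, so $e(l)/K\le\Lambda^{\lambda(l)}/8$. By Lemma 3(b), **any set that backs all marked sites is admissible.** This is why the nets were built in order of rank.

Admissibility guarantees service to some demand points. Let $\operatorname{cap}(x)$ be the least number $\Lambda^j$, with $0\le j<J$, for which some marked $l$ satisfies
$$\theta(l)\ge\theta(x),\qquad |xl|+3\Lambda^{\lambda(l)}\le\Lambda^j .$$
If there is none, put $\operatorname{cap}(x)=\Lambda^J$. By Lemma 3(a), every admissible $S$ satisfies
$$w_S(x)\le\operatorname{cap}(x)\quad\text{whenever }\operatorname{cap}(x)<\Lambda^J. \tag{6}$$

**Lemma 4** *Let $0\le j\le J$ and $w_L(x)\le\Lambda^j$. If the ball of radius $\Lambda^j$ about $x$ is split at level $j+g$, then $\operatorname{cap}(x)\le\Lambda^{j+1}$.*

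**Proof.** Start at the site of $L$ serving $x$ and follow the nets up to level $j$. Whenever the current site is dropped, pass to an earlier site that caused it to be dropped. We reach a site $l\in L\cap N_j$ with $\theta(l)\ge\theta(x)$ and $|xl|\le3\Lambda^j$.

The ball of radius $4\Lambda^j$ about $l$ contains the given ball. It is therefore split at level $j+g$, and hence at level $j+1$. By Lemma 3(b), $l\notin N_{j+1}$. So $\lambda(l)=j$ and $l$ is marked. Finally, $|xl|+3\Lambda^j\le\Lambda^{j+1}$. □

## 5 Sketch of proof

Imagine a ball growing at unit speed about each demand point. The cost of the point is the time it waits for the ball to reach an eligible site. At a time near $\Lambda^i$ we let the point see only its own cell of level $i+k$, and only at the resolution of level $i-k$. We also stop its clock at $\operatorname{cap}(x)$. Whether it is still waiting then depends on at most $m$ numbers, namely the highest open rank in each small cell.

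The restricted view can prolong the wait. By Lemma 4, the delay ends within $g$ levels of the scale $R_x$, because a split that persists longer triggers the cap. For fixed $\varepsilon$ we have $g=O(\log\log n)$, whereas the hierarchy has order $\log n$ levels. This saving is what permits $m=O(\sqrt{\log n})$. Lemma 2 shows that the promises behind the caps can be kept with only $p$ sites.

Recording $m$ exact ranks would still take too many bits. But a rank matters only through the number of demand points that it leaves waiting. After rounding these counts, each cell has only polylogarithmically many relevant ranks, and the dynamic program has polynomial size.

## 6 Proof details

For $1\le t<\Lambda^J$, write $i=\lfloor\log_\Lambda t\rfloor$, and let $P$ be a cell of level $i-k$. The *window* $W(P,t)$ is the union of the level-$(i-k)$ cells that

- lie in the same level-$(i+k)$ cell as $P$, and
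- have centers within $t-6\Lambda^{i-k}$ of the center of $P$.

Given $S\subseteq F$, a demand point $x\in P$ is *waiting* at time $t$ if $t<\operatorname{cap}(x)$ and no site of $S\cap W(P,t)$ is eligible for $x$. Let $u_S(P,t)$ count the waiting points of $P$. Write $\langle z\rangle$ for $z$ rounded up to a power of $1+\varepsilon$, with $\langle0\rangle=0$. Define
$$\Phi(S)=n+\int_1^{\Lambda^J}\sum_P\langle u_S(P,t)\rangle\,dt,$$
where the sum at time $t$ is over the cells of level $i-k$.

The algorithm for Proposition 4 has three steps.

1. For every choice of $a_0,\dots,a_{g+k-1}$, construct the cells, marks and caps.
2. For each choice, find an admissible set of at most $p$ sites that minimizes $\Phi$. Such a set exists because $L$ is admissible.
3. Return the set of least true cost among those found.

Since $\mathrm{OPT}+70\varepsilon B<\Lambda^J$, the next two lemmas prove the cost guarantee.

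**Lemma 5** *If $S$ is admissible and $\Phi(S)<\Lambda^J$, then $\operatorname{cost}(S)\le\Phi(S)$.*

**Proof.** By Lemma 3(a), every point of $W(P,t)$ is within $t$ of every point of $P$. So $x$ waits whenever $1\le t<\min\{w_S(x),\operatorname{cap}(x)\}$. It follows that
$$\sum_x\min\{w_S(x),\operatorname{cap}(x)\}\le\Phi(S)<\Lambda^J.$$
Each minimum equals $w_S(x)$. This follows from the displayed inequality if $\operatorname{cap}(x)=\Lambda^J$, and from (6) otherwise. □

**Lemma 6** *For some choice in step 1, there is an admissible solution $S$ with $\Phi(S)\le\mathrm{OPT}+70\varepsilon B$.*

**Proof.** Make the choice at random, and take the numbers $R_x$ from Lemma 2. Let $Z_x$ be the measure of the set of times $t\in[1,\operatorname{cap}(x))$ at which the ball of radius $\min\{t,R_x\}$ about $x$ is split at level $\lfloor\log_\Lambda t\rfloor+k$.

Let $j$ be the least integer with $R_x\le\Lambda^j$. Then $0\le j\le J$ and $\Lambda^j\le\Lambda R_x$. We bound the contributions to $\mathbb E Z_x$ of the intervals $[\Lambda^i,\Lambda^{i+1})$, for $0\le i<J$.

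*Case 1: $i<j$.* The radius is at most $\Lambda^{i+1}$, so the split has probability at most $q^{k-1}$. Together these intervals contribute at most $\Lambda^jq^{k-1}$.

*Case 2: $j\le i<j+g$.* The radius is at most $\Lambda^j$, so the split has probability at most $q^{i+k-j}$. These intervals contribute at most
$$\sum_{i=j}^{j+g-1}\Lambda^{i+1}q^{i+k-j}=\Lambda^{j+1}q^k\sum_{a=0}^{g-1}A^a\le\Lambda^{j+1}q^kA^g.$$

*Case 3: $i\ge j+g$.* A split implies that the ball of radius $\Lambda^j$ is split at level $j+g$. Since $w_L(x)\le R_x$, Lemma 4 gives $\operatorname{cap}(x)\le\Lambda^{j+1}\le t$. These intervals contribute nothing.

By (1), $\mathbb E Z_x\le2\Lambda^{j+1}A^gq^k\le\varepsilon R_x$. Thus $\sum_xZ_x\le60\varepsilon B$ with probability at least $3/4$. Lemma 2, applied to the marked sites, succeeds with probability at least $1/2$. Fix a choice for which both events occur, and let $S$ be the solution supplied by that lemma. It backs the marked sites, so it is admissible.

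Suppose that $x\in P$ waits at a time $t\ge(1+\varepsilon)w_S(x)$. Let $s$ serve $x$ in $S$, and write $i=\lfloor\log_\Lambda t\rfloor$. By (1), $12\Lambda^{-k}\le\varepsilon/2$, so
$$|xs|\le t/(1+\varepsilon)\le t-12\Lambda^{i-k}.$$
The level-$(i-k)$ cell of $s$ therefore meets the distance condition for $W(P,t)$. Since $x$ is waiting, $s$ must lie outside the level-$(i+k)$ cell of $x$. As $|xs|\le\min\{t,R_x\}$, the time $t$ is counted in $Z_x$.

So $x$ waits for a total time of at most $(1+\varepsilon)w_S(x)+Z_x$. Using $n=\varepsilon B$ and $\mathrm{OPT}\le B$, we obtain
$$\Phi(S)\le\varepsilon B+(1+\varepsilon)\big[(1+\varepsilon)(\mathrm{OPT}+2\varepsilon B)+60\varepsilon B\big]\le\mathrm{OPT}+70\varepsilon B.\qquad\square$$

**Lemma 7** *For each choice in step 1, step 2 can be performed in time $2^{O(\varepsilon^{-15D})}$ times a polynomial in the input length.*

**Proof.** For a cell $P$ of level $i-k$, with $0\le i<J$, put
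$$f_P(z)=\big\langle\,\#\{x\in X\cap P:\operatorname{cap}(x)>\Lambda^i,\ \theta(x)>z\}\,\big\rangle.$$
This is a nonincreasing, right-continuous step function with $O(h/\varepsilon)$ jumps. Because caps are powers of $\Lambda$, the term $\langle u_S(P,t)\rangle$ equals $f_P(z)$, where $z$ is the highest rank in $S\cap W(P,t)$. The highest rank of an empty set is $-\infty$. Charge the integral for $P$ to the level-$(i+k)$ cell containing $P$.

The *ports* of a level-$j$ cell $Q$ are its subcells of level $\max\{j-2k,-k\}$. By Lemma 3 and the dimension bound, there are at most $m$ of them.

Form a list $\Theta(Q)$ of ranks as follows. Include $-\infty$. For each cell $Q'$ equal to $Q$ or an ancestor of it, include the rank of the center of $Q'$ and the jump points of all the functions $f_P$ charged to $Q'$. There are $O(h)$ levels, so
$$|\Theta(Q)|=O(mh^2/\varepsilon).$$

The *signature* of a subset of $F\cap Q$ records its size and its highest rank in each port, rounded down to $\Theta(Q)$. It has three properties.

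- It determines the charge to $Q$. The relevant windows are unions of ports, and the rounding preserves the values of the relevant functions $f_P$.
- It determines whether an admissibility condition on $Q$ holds, since the rank of the center belongs to $\Theta(Q)$.
- It is determined by the signatures in the children of $Q$. Each port of $Q$ is a union of their ports, and each child's list contains $\Theta(Q)$.

For each cell and each signature of size at most $p$, store a subset with that signature that meets the admissibility conditions of the cell and its descendants and minimizes their total charge.

In a cell of the lowest level, it suffices to consider the empty set and one site of highest rank. Replacing a nonempty subset by that site neither increases $\Phi$ nor destroys admissibility. At a higher cell, merge the children's tables one at a time, then add the cell's charge and test its condition. Finally, merge the cells of level $H$, keeping track only of size. The three properties show that this minimizes $\Phi$ exactly.

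The charges are easy to evaluate, since a window changes at no more than $m$ times within its interval. The running time is therefore polynomial in the input length, $1/\varepsilon$ and the number of signatures. By (2), that number is at most
$$(p+1)\,2^{O(m\log(h/\varepsilon))}\le(p+1)\,2^{O(h^{2/3}\varepsilon^{-5D})}\le(p+1)\,2^{h+O(\varepsilon^{-15D})}.$$
The last step uses $h^{2/3}y\le h+y^3$ for $y\ge0$. Since $2^h=O(n/\varepsilon)$, the lemma follows. □

Step 1 has only $\Lambda^{g+k}=(h/\varepsilon)^{O(1)}$ choices. This completes the proofs of Proposition 4 and Theorem 1.

## 7 Two directional coordinates

The exchange forest relies on the fact that, of any two sites, one is eligible wherever the other is. With two directional coordinates this fails. The notation in this section is independent of Sections 3–6.

**Proof of Theorem 2.** It is NP-hard to approximate the vertex cover number $\tau(G)$ of a cubic graph within some constant greater than $1$ [1]. Let $G$ be cubic with $\nu\ge6$ vertices, and number its edges from $0$.

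We first build a graph $G'$ whose vertices have rows and distinct columns. For edge number $j$, with ends $u$ and $v$, create vertices $u_j$ and $v_j$ in columns $4j+1$ and $4j+2$. Join them by a *cross edge*. If $u$ has a later edge, let $j'$ be the next one, and join $u_j$ to $u_{j'}$ through a connector vertex in column $4j+3$. Do the same for $v$, using column $4j+4$.

Each vertex of $G$ has become a path on five vertices. Give these paths distinct rows in $\{1,\dots,\nu\}$, and call their edges *row edges*. No column lies strictly between the ends of a cross edge. Any vertex whose column is strictly between the ends of a row edge belongs to another row.

The graph $G'$ has $N=5\nu$ vertices, at most $N$ edges of each kind, and column numbers at most $2N$. The unique minimum cover of each path consists of its two connectors. Its other three vertices cover both the path and all incident cross edges. Hence
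$$\tau':=\tau(G')=\tau(G)+2\nu.$$

Put $Z=N^7$, $W=N^{19}$ and $p=2N$. Write $a_v$ and $b_v$ for the column and row of a vertex $v$ of $G'$. Table 2 lists the demand. Any further coordinates are zero. The argument applies whether or not the third coordinate is directional.

Table 2: Demand points of the reduction. Each edge $uv$ is written with $a_u<a_v$.

| Object | Location | Copies |
|---|---|---|
| vertex $v$ | $(20Na_v,\ -20Na_v,\ Zb_v)$ | $2W$ |
| twin of $v$ | $(20Na_v,\ -20Na_v,\ Z^2)$ | $W$ |
| switch of $v$ | $(20Na_v+1,\ -20Na_v+1,\ Zb_v)$ | $1$ |
| cross edge $uv$ | $(20Na_u+1,\ -20Na_v+1,\ Z\min\{b_u,b_v\})$ | $Z$ |
| row edge $uv$ | $(20Na_u+1,\ -20Na_v+1,\ Zb_u)$ | $Z^2$ |

We claim that
$$2W(N+\tau')\le\mathrm{OPT}\le2W(N+\tau')+W. \tag{7}$$

For the upper bound, put a supply point at every vertex and twin, and fix a minimum cover. If $v$ is in the cover, move its supply point by $(1,1,0)$. Otherwise move that of its twin by the same vector. The vertices and twins pay $2W(N+\tau')$. The switches, cross edges and row edges pay at most $NZ^2$, $2N^2Z^2$ and $40N^3Z^2$, respectively. These three amounts total less than $W$.

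For the lower bound, take an optimal solution. Its cost is at most $5NW$, so each vertex and twin is served within distance $5N$. These $2N$ locations are more than $10N$ apart. Each therefore has its own supply point, and there are no others. Call $v$ *moved* if its supply point is at distance at least $1$ from it.

The first two coordinates force the switch of $v$ to use the supply point of $v$ or of its twin. That supply point is displaced by at least $2$. Thus $v$ and its twin together pay at least $2W$, and at least $4W$ if $v$ is moved.

The same coordinates force an edge $uv$ to be served from a column in $[a_u,a_v]$. Service from a twin would cost at least $Z^3/2>5NW$. So would service of a row edge from another row. The edge must therefore use the supply point of $u$ or $v$, and that vertex is moved. The moved vertices form a cover, which proves (7).

Repeated demand points can be avoided. If there are $n$ in all, decrease their first coordinates by distinct amounts in $[0,1/n]$. A solution for the old instance serves the new one at extra cost at most $1$. Conversely, increasing the first coordinate of every supply point by $1/n$ turns a solution for the new instance into one for the old, again at extra cost at most $1$.

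So $\mathrm{OPT}/(2W)$ is within $1$ of $7\nu+\tau(G)$. Since $\tau(G)\ge\nu/2$, a $(1+\varepsilon)$-approximation to OPT determines $\tau(G)$ within a factor $1+O(\varepsilon+1/\nu)$. For small enough $\varepsilon$ this is NP-hard. □

In the plane, a standard dissection in the style of [2] gives a quasi-polynomial scheme, provided that each small square keeps two representatives.

**Proof of Theorem 3.** Assume that $\mathrm{OPT}>0$ and $\varepsilon\le1/4$. By trying polynomially many powers of two, obtain $B$ with $\mathrm{OPT}\le B\le2\,\mathrm{OPT}$. Round the demand points up to a grid of mesh $\varepsilon B/n$, and take the mesh as the unit. Rounding up an optimal solution gives a grid solution $S$ of cost at most $\mathrm{OPT}+2\varepsilon B\le2B$. Any solution for the rounded demand serves the original demand at extra cost at most $2\varepsilon B$.

Choose integers $H$ and $a$ with $2B/\varepsilon\le2^H<4B/\varepsilon$ and $H/\varepsilon\le2^a<2H/\varepsilon$. Tile the grid by squares of side $2^H$, with a uniformly random integer shift, and subdivide each as a quadtree. Points at rectilinear distance $r$ lie in different squares of side $2^j$ with probability at most $r/2^j$. So with probability at least $1-\varepsilon$, the top level separates no demand point from its supply point.

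Divide each square of side $2^j$ into blocks of side $\max\{1,2^{j-a}\}$. The *list* of the square contains a highest and a rightmost point of $S$ from each block that meets $S$. Allow a demand point to use only the lists of the squares containing it.

Suppose that $s$ serves $x$, and that the smallest square containing both has side $2^j$. If $j=0$, then $s$ is listed. Otherwise the block of $s$ lies wholly to the right of $x$ or wholly above it. In the first case its highest supply point can serve $x$, and in the second its rightmost one can. The extra distance is at most $2^{j-a+1}$. If $x$ originally paid $r$, its expected extra distance is at most
$$\sum_{j=1}^H\frac{r}{2^{j-1}}\,2^{j-a+1}\le4\varepsilon r.$$
Some shift therefore admits lists with total service cost $\mathrm{OPT}+O(\varepsilon B)$ and at most $p$ distinct listed points.

Try all $4^H$ shifts. For each, optimize over arbitrary lists of at most $2\cdot4^a$ grid points per square, ignoring top-level squares without demand. A state of the dynamic program consists of a square, its list, the lists of its ancestors, and the number of supply points inside it. A unit square counts one supply point exactly when its point occurs in one of these lists, and it pays for its own demand. A larger square chooses its children's lists independently and divides its count among them. The top-level squares share the budget $p$. There are $2^{O(4^aH^2)}=2^{O(H^4/\varepsilon^2)}$ states, and $H=O(\log(n/\varepsilon))$. □

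## 8 Conclusions and Future Work

In every fixed dimension, p-median with one directional coordinate can be approximated arbitrarily well in polynomial time. From dimension three on, a second directional coordinate rules this out unless P = NP. The constants in our scheme are very large, and we do not propose it as a practical algorithm.

Two planar questions remain. We have not determined whether DPM$(1,2)$ is NP-hard to solve exactly. Nor have we determined whether DPM$(2,2)$, the problem studied in [7], has a PTAS. By Theorem 3, it cannot be APX-hard unless every problem in NP has a quasi-polynomial algorithm.

## References

[1] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 237:123–134, 2000.

[2] S. Arora, P. Raghavan, and S. Rao. Approximation schemes for Euclidean k-medians and related problems. In *Proc. 30th STOC*, pages 106–113, 1998.

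[3] M. Christ. A T(b) theorem with remarks on analytic capacity and the Cauchy integral. *Colloquium Mathematicum*, 60/61:601–628, 1990.

[4] V. Cohen-Addad, A. E. Feldmann, and D. Saulpic. Near-linear time approximation schemes for clustering in doubling metrics. *Journal of the ACM*, 68(6), 2021. arXiv:1812.08664.

[5] V. Cohen-Addad, P. N. Klein, and C. Mathieu. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. *SIAM Journal on Computing*, 48(2), 2019. arXiv:1603.09535.

[6] Z. Friggstad, M. Rezapour, and M. R. Salavatipour. Local search yields a PTAS for k-means in doubling metrics. *SIAM Journal on Computing*, 48(2), 2019.

[7] L. E. Jackson and M. F. Stallmann. Directional p-median in two dimensions is NP-complete. Report, March 2004.

[8] S. G. Kolliopoulos and S. Rao. A nearly linear-time approximation scheme for the Euclidean k-median problem. *SIAM Journal on Computing*, 37(3):757–782, 2007.

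[9] A. Kumar and Y. Sabharwal. The priority k-median problem. In *Proc. FSTTCS*, LNCS 4855, pages 71–83, 2007.

[10] N. Megiddo and K. J. Supowit. On the complexity of some common geometric location problems. *SIAM Journal on Computing*, 13(1):182–196, 1984.

[11] V. Nagarajan, K. K. Sarpatwar, B. Schieber, H. Shachnai, and J. L. Wolf. The container selection problem. In *Proc. APPROX/RANDOM*, LIPIcs 40, pages 416–434, 2015.

[12] K. Talwar. Bypassing the embedding: algorithms for low dimensional metrics. In *Proc. 36th STOC*, pages 281–290, 2004.
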